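# The Square-Root Law for the Hessian Rank: A Dichotomy for General Architectures, and the Case of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear fully-connected and convolutional networks, the rank of the loss Hessian grows like the square root of the number $p$ of parameters. Singh, Hofmann and Schölkopf (2023) asked whether this is true of all deep architectures, and of Transformers in particular. We answer both questions. For any architecture built from weight matrices, channelwise nonlinearities and weighted sums over channels, we identify the exact slope of the Hessian rank in the width: it is the rank of the curvature of a single channel. We deduce that the maximal rank on $n$ samples is either $O(\sqrt p+n)$ or $\Theta(\min(p,n\sqrt p))$, with no intermediate behaviour. For a normalized softmax attention network with width $m$, depth $L$, $h$ heads and token dimension $d$, the generic rank is $m\sum_{l=0}^L\min(m,d(h+1)^l)$ up to absolute constants, and we find its exact slope in $m$. With MLP blocks and a fixed number of heads, the square-root law holds if and only if the (analytic) activation is a polynomial.

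## 1 Introduction

Widen a linear convolutional network (CNN) to $m$ channels. Its parameter count grows like $m^2$, but the rank of its loss Hessian grows only like $m$. Singh et al. (2023) proved such a bound and saw the same trend in experiments with ReLU. The rank counts the directions in which the loss is curved, so they read it as an effective number of parameters. Does every deep architecture have only about $\sqrt p$ of these?

Their proof writes the network as a product of Toeplitz matrices. Attention, normalization and nonlinear activations admit no such product, and a calculation for one model could not settle a question about all of them. We use a feature that these models share: their channels are interchangeable, and they communicate only through matrices and sums.

This turns out to be enough. The growth of the Hessian rank is governed by one integer, possibly infinite, attached to a single channel. Architectures fall into two classes according to whether it is finite. The dividing line is not linearity. Deep softmax attention with a fixed number of heads lies on the same side as linear networks, while a ReLU CNN changes sides at its third hidden layer.

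## 2 Related Work

**Hessian rank.** Sagun et al. (2017) observed that neural network Hessians are highly degenerate. Jacot et al. (2020) noted an $O(nm)$ rank bound for fully-connected networks. Singh et al. (2021, 2023) proved $O(m)$ bounds, independent of $n$, for linear fully-connected and convolutional networks. At zero residual the Hessian rank is the Jacobian rank, whose maximum for ReLU networks was determined by Grillo and Montúfar (2026). Arjevani (2026) derives large Hessian kernels at symmetric reference configurations of several architectures.

**Curvature of a neuron.** A matrix attached to one neuron controls what happens to a critical point when the neuron is split (Fukumizu and Amari, 2000; Liu et al., 2019; Zhang et al., 2021). Our channel curvature is a version of this matrix that includes the outgoing weights. Dong et al. (2025) study an approximate block-diagonal structure of the Hessian. Our model of an architecture is inspired by Tensor Programs (Yang, 2019). Reducing a layer by Carathéodory's theorem is a standard device (see Bach, 2017).

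**Transformers.** Ormaniec et al. (2025) compute the Hessian blocks of one self-attention layer. The count of $(h+1)^L$ paths through an attention network underlies Elhage et al. (2021) and appears as a rank bound in Rajaraman et al. (2024). Mahdavi et al. (2024) show that the feature rank of one layer grows head by head. To our knowledge, the Hessian rank of deep Transformers had not been determined.

**Our contributions.**

1. We show that, under a spanning condition, the Hessian rank and the number of negative eigenvalues are additive over channels, up to an error independent of the width (Theorem 1).
2. We find the exact slope of the rank for every architecture in our model (Theorem 2), and prove the dichotomy (Theorem 3 and Corollary 4).
3. We place ReLU CNNs in the dichotomy (Corollary 5), and determine the Hessian rank of Transformers (Theorem 6).

The theorems of Singh et al. (2023) are upper bounds for linear networks. Ours are two-sided and allow nonlinearities, weight sharing and general smooth losses.

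## 3 Setup and Background

**Notation.** We write $\operatorname{rk}$ for rank, and $\operatorname{ind}_\pm$ for the numbers of positive and negative eigenvalues of a quadratic form. *Generic* means outside a Lebesgue null set.

**Setting.** An *architecture* consists of integers $N,M\ge1$ and $q\ge0$, a map $e:[N]\to\{0,\dots,M\}$, and functions $\phi_1,\dots,\phi_N,\psi$. At width $m$, its parameter $\theta$ consists of matrices $W^1,\dots,W^M\in\mathbb R^{m\times m}$ and a vector $\xi_j\in\mathbb R^q$ for each channel $j\in[m]$. Thus $p=Mm^2+qm$. Put $W^0=0$. On a sample $x$, which includes its label, the network computes for $\ell=1,\dots,N$

$$
a_j^\ell=\phi_\ell\big(x,\xi_j,y_j^{<\ell},s^{<\ell}\big),\qquad
y_i^\ell=\sum_jW^{e(\ell)}_{ij}a_j^\ell,\qquad
s^\ell=\sum_j\gamma_ja_j^\ell. \tag{1}
$$

The *pooling weights* $\gamma_j\ge0$ are not trained. The loss on a list $S$ of $n$ samples is $\mathcal L=\sum_{x\in S}\psi(x,s)$, and $H=\nabla_\theta^2\mathcal L$ is its Hessian.

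For each $x$, the functions $\phi_\ell,\psi$ need only be smooth on some open sets. We consider only networks whose evaluations fall in these sets. This admits ReLU away from its kink.

**Scope.** Embeddings, read-outs, biases and gains belong to $\xi_j$. Positions and tokens are separate stages $\ell$, and $e$ records weight sharing. Norms, attention scores and outputs are pooled quantities $s^\ell$. Hence (1) covers fully-connected, convolutional, residual, recurrent and gated networks. It also covers Transformers with a fixed number of heads or a fixed head size, where one channel carries several coordinates. A bounded number of further trainable scalars would change ranks by $O(1)$. We do not allow a square matrix to be used together with its transpose.

### 3.1 Background

Let $R(m,S)$ be the maximum of $\operatorname{rk}H$ over $(\theta,\gamma)$ at width $m$. Let $R(m,n)$ be the maximum of $R(m,S)$ over lists of $n$ samples.

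Rank is lower semicontinuous, so $R(m,S)$ is attained on an open set with $\gamma>0$. If samples range over a Euclidean space and all functions are real-analytic everywhere, then $R(m,n)$ is the rank for generic data, parameters and pooling weights.

The pooling weights usually have no effect. In a network without normalization across channels, they are absorbed into the read-out weights. In a Transformer with RMS normalization, they are absorbed by rescaling the stream, query and key coordinates of channel $j$ by $\sqrt{\gamma_j}$. These are invertible linear changes of $\theta$, so all our results then hold with $\gamma\equiv1$. If $\gamma$ cannot be absorbed, the lower bounds in Section 5 refer to the weighted model.

## 4 A Channelwise Framework for Hessians

**Signals.** Fix $S$, and put $\nu=nN$ and $V=\mathbb R^{S\times[N]}$. Regard $a_j,y_j,s$ as elements of $V$. With $s$ frozen at its value, write the first equation of (1) as $a_j=\Phi(\xi_j,y_j)$. Let $D\Phi_j$ and $D^2\Phi_j$ be the derivatives at $(\xi_j,y_j)$.

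Let $\Pi_e$ project $V$ onto the stages with $e(\ell)=e$. From now on $e$ ranges over $1,\dots,M$, so $y_i=\sum_{e,j}W^e_{ij}\Pi_ea_j$.

Let $g_j,b_j,\pi\in V$ be the derivatives of $\mathcal L$ with respect to additive perturbations of $a_j,y_j,s$. Backpropagation gives

$$
g_j=\gamma_j\pi+\sum_{e,i}W^e_{ij}\Pi_eb_i,\qquad b_j=(D_y\Phi_j)^\top g_j. \tag{2}
$$

The signals available to a channel through its incoming and outgoing weights form the spaces

$$
\mathcal A=\operatorname{span}\{\Pi_ea_i\}_{e,i},\qquad \mathcal B=\operatorname{span}\{\Pi_eb_i\}_{e,i}.
$$

**Channel curvature.** The *curvature of channel $j$* is the Hessian of $(\xi,y,g)\mapsto\langle g,\Phi(\xi,y)\rangle$ at $(\xi_j,y_j,g_j)$, restricted to $\mathbb R^q\times\mathcal A\times\mathcal B$:

$$
C_j(\alpha,\eta,\beta)=\big\langle g_j,D^2\Phi_j[(\alpha,\eta)]^2\big\rangle+2\big\langle\beta,D\Phi_j(\alpha,\eta)\big\rangle. \tag{3}
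$$

Substituting $\eta=\sum u^e_i\Pi_ea_i$ and $\beta=\sum v^e_i\Pi_eb_i$ gives a matrix $\widehat C_j$ of the same rank in the variables $(\alpha,u,v)$. It is continuous in $(\theta,\gamma)$, and it is a sum of one term per sample.

Call a network *saturated* if $\Pi_eD\Phi_j(\mathbb R^q\times\mathcal A)\subseteq\mathcal A$ for all $e,j$. This holds, for example, if the vectors that each $W^e$ multiplies on the data are linearly independent.

> **Theorem 1.** In every saturated network,
> $$-\nu-\nu^2\le\operatorname{ind}_\pm H-\sum_{j=1}^m\operatorname{ind}_\pm C_j\le\nu.$$

The proof is in Appendix B. It needs no randomness or genericity, so it applies equally to trained networks.

## 5 Key Results on the Hessian Rank

**The slope.** Let $\kappa(S)$ be the largest value of $\operatorname{rk}C_j$ over all channels of all networks of all widths. By (3), $\kappa(S)\le q+2\nu$.

> **Theorem 2.** For every architecture, data list and width,
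> $$\kappa(S)\big(m-2(N+1)\nu\big)\le R(m,S)\le\kappa(S)(m+\nu)+2\nu.$$

The proof is in Appendix C.1. Its main step shows that any channel curvature, however wide the network in which it occurs, can be reproduced in rank at width $O(n)$. This linear dependence on $n$ is what excludes intermediate growth rates.

**The dichotomy.** Put $\kappa_*=\sup_S\kappa(S)$. It depends only on the architecture.

> **Theorem 3.** Every architecture is of exactly one of two types.
>
> * **Additive** ($\kappa_*<\infty$). For all $m$ and all $n\ge\kappa_*$,
> $$\kappa_*m-O(1)\le R(m,n)\le\kappa_*m+O(n).$$
> * **Multiplicative** ($\kappa_*=\infty$). For all $n\ge1$ and $m\ge4N(N+1)$,
> $$R(m,n)=\Theta\big(m\min(m,n)\big).$$
>
> The implied constants depend only on the architecture.

For instance, with $n=m$ samples the maximal rank is $O(\sqrt p)$ or $\Theta(p)$. It cannot grow like $p^{3/4}$ or $\sqrt p\log p$.

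**Unlimited data.** A symmetry removes the term $O(n)$. Call $W^e$ *rotatable* if the following holds for every $m$ and $\gamma>0$. The orthogonal group acts on $W^e$ by $W\mapsto POP^{-1}W$, or by $W\mapsto WPO^\top P^{-1}$, for some fixed invertible $P$. It also acts linearly on the remaining parameters, and the joint action preserves the loss of every sample.

All matrices of a linear CNN are rotatable. So are those of the Transformers in Section 6, because each reads from or writes to the residual stream.

> **Corollary 4.** Suppose that all matrices are rotatable. If $\kappa_*<\infty$, then $\operatorname{rk}H\le(2M\kappa_*+q)m=O(\sqrt p)$ for all parameters and all data. Otherwise $R(m,n)=\Theta(p)$ for all $n\ge m$.

Some such hypothesis is needed. A fully-connected ReLU network with two hidden layers is additive, by the argument for Corollary 5 below. Yet its Jacobian rank on large data sets reaches order $m^2$ (Grillo and Montúfar, 2026). Theorem 3 and Corollary 4 are proved in Appendix C.2.

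### 5.1 ReLU convolutional networks

Consider the CNN of Singh et al. (2023). It has one input channel, $L$ hidden layers of $m$ channels, stride one, no biases, first filter size $k_1$, last hidden spatial size $d_L$, and a dense layer with $K$ outputs. Use ReLU and the squared loss.

> **Corollary 5.** If $L\le2$, this architecture is additive, with $\kappa_*\le2(k_1+Kd_L)$. If $L\ge3$ and $k_1\ge2$, it is multiplicative.

The proof is in Appendix C.3. The ReLU experiments of Singh et al. (2023) use at most two hidden layers. The corollary accounts for a data-independent slope in that range, and shows that no such slope exists one layer deeper.

## 6 Attention, Heads and MLP Blocks

**Setting.** A sample has $T\ge2$ tokens $x_t\in\mathbb R^d$, with a label in $\mathbb R^K$ for each token. Now $m\ge2$ denotes the width of the residual stream. Assume $d,K\le m$ and $h\mid m$.

Write $\hat z=z/\sqrt{1+|z|^2}$. This is RMS normalization, with its constants absorbed by rescaling and its gain folded into the next matrix. Start from $z_t=W_Ex_t$. Each of $L\ge1$ layers performs

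$$
z_t\leftarrow z_t+\sum_{\text{heads}}W_O\sum_{t'}\operatorname{softmax}_{t'}\!\big(\langle W_Q\hat z_t,W_K\hat z_{t'}\rangle\big)\,W_V\hat z_{t'}.
$$

There are $h$ heads per layer, each with its own $W_Q,W_K,W_V,W_O^\top\in\mathbb R^{(m/h)\times m}$. Attention may be causal or unmasked. In the model *with MLP blocks*, each layer then performs $z_t\leftarrow z_t+W_2\,\sigma(W_1\hat z_t+c)$, with its own $W_1,W_2\in\mathbb R^{m\times m}$ and $c\in\mathbb R^m$. Here $\sigma$ is real-analytic on $\mathbb R$. The outputs are $F_t=W_U\hat z_t$, and the loss is half the squared error. Put

$$
r_l=d(h+1)^l.
$$

> **Theorem 6.** Let $n\ge(L+1)m$, and let the parameters and data be generic.
>
> **(i)** Without MLP blocks,
> $$\frac m6\sum_{l=0}^L\min(m,r_l)\le\operatorname{rk}H\le8m\sum_{l=0}^L\min(m,r_l).$$
>
> **(ii)** Without MLP blocks, for fixed $d,h,L$ and $K\le d$,
> $$\operatorname{rk}H=\Big(r_L+r_{L-1}+K+4\sum_{l=0}^{L-1}r_l\Big)m+O(1).$$
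>
> **(iii)** With MLP blocks and polynomial $\sigma$, $\operatorname{rk}H=\Theta(m)$ for fixed $d,h,L$. With non-polynomial $\sigma$, $\operatorname{rk}H\ge p/27$.
>
> The upper bounds hold for all parameters and all data. No constant depends on $n$ or $T$.

The proof is in Appendix C.4. Softmax and normalization therefore preserve the square-root law, but its slope is exponential in the depth. The law can be lost in two ways. One is an activation such as GELU, SiLU or tanh. The other is a growing number of heads. If $d,L$ are fixed and $h\asymp m^\tau$ with $0\le\tau\le1$, then (i) gives

$$
\operatorname{rk}H\asymp p^{(1+\min(1,\tau L))/2}.
$$

So the rank is of order $p$ once there are about $m^{1/L}$ heads. The intermediate exponents do not contradict Theorem 3. When both the number of heads and their size grow, the models no longer come from one architecture (1).

## 7 Conclusion

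The square-root law is one side of a dichotomy, and the curvature of a single channel decides the side. Linear networks and deep attention with a fixed number of heads obey the law. ReLU CNNs with three or more hidden layers do not, and neither do Transformers with GELU blocks or a fixed head size.

These results concern the exact rank and say nothing about the sizes of the nonzero eigenvalues. Two questions remain within our framework. Does the dichotomy hold for uniform pooling weights that cannot be absorbed? And can an additive architecture without rotation symmetry have intermediate growth when $n\gg m$?

## Appendix A: Tools

We use four elementary facts.

**(T1)** Restricting a quadratic form to a subspace of codimension $c$ lowers each of $\operatorname{ind}_\pm$ by at most $c$. Pulling it back along a linear surjection preserves both.

**(T2)** If $\nabla\mathcal L$ takes all its values in a semialgebraic set of dimension $D$, then $\operatorname{rk}H\le D$ everywhere. Indeed, $H$ is the Jacobian of $\nabla\mathcal L$, so the image of $\nabla\mathcal L$ contains a submanifold of dimension $\operatorname{rk}H$. Matrices of size at most $m\times m$ and rank at most $\rho$ form a set of dimension at most $2m\rho$.

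**(T3)** A real-analytic matrix function on a Euclidean space has its maximal rank at generic points. Lower bounds for finitely many such matrices, each verified at a different point, therefore hold simultaneously at generic points.

**(T4)** Call a channel *dead* if its pooling weight and outgoing weights vanish. Adding a dead channel changes no existing forward or backward signal. Its incoming weights can be chosen to give it any input $y\in\mathcal A$.

## Appendix B: Hessian Structure

**Proof of Theorem 1.** Differentiate (1) along a line in parameter space with direction $\dot\theta=(\dot W,\dot\xi)$. Let $U$ be the subspace of directions with $\dot s=0$. It has codimension at most $\nu$.

For $\dot\theta\in U$ we have $\dot a_j=D\Phi_j(\dot\xi_j,\dot y_j)$ and

$$
\dot y_i=\sum_{e,j}\dot W^e_{ij}\Pi_ea_j+\sum_{e,j}W^e_{ij}\Pi_eD\Phi_j(\dot\xi_j,\dot y_j). \tag{4}
$$

This system is strictly triangular in the stages, so $N$ iterations from zero reach its solution. By saturation, every iterate lies in $\mathcal A^m$. Hence $\dot y_j\in\mathcal A$.

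The second derivatives of the signals solve the linearization of (1) with two source terms. These are $D^2\Phi_j[(\dot\xi_j,\dot y_j)]^2$, added to $a_j$, and $2\sum_{e,j}\dot W^e_{ij}\Pi_e\dot a_j$, added to $y_i$. The term $D^2\psi[\dot s]^2$ vanishes. By the definition of $g_j$ and $b_i$,

$$
\dot\theta^\top H\dot\theta=\sum_jC_j(\dot\xi_j,\dot y_j,\beta_j),\qquad\beta_j=\sum_{e,i}\dot W^e_{ij}\Pi_eb_i.
$$

So $H|_U$ is the pullback of $\bigoplus_jC_j$ along a linear map $U\to(\mathbb R^q\times\mathcal A\times\mathcal B)^m$. By (T1), it suffices to show that the image has codimension at most $\nu+\nu^2$.

Given a target $(\alpha_j,\eta_j,\beta_j)_j$, put $a'_j=D\Phi_j(\alpha_j,\eta_j)$. For each $e$, let $A,B,Y,G$ be the matrices whose $i$-th rows are, respectively,

$$
\Pi_ea_i,\qquad\Pi_eb_i,\qquad\Pi_e\Big(\eta_i-\sum_jW^e_{ij}a'_j\Big),\qquad\Pi_e\beta_i.
$$

By saturation, the rows of $Y$ lie in the row space of $A$. The rows of $G$ lie in the row space of $B$. Impose

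$$
\sum_j\gamma_ja'_j=0,\qquad B^\top Y=G^\top A\quad\text{for each }e.
$$

These are at most $\nu+\sum_e(\operatorname{rk}\Pi_e)^2\le\nu+\nu^2$ linear conditions on the target. Under them, with $^+$ denoting the pseudoinverse,

$$
\dot W^e=YA^++(B^\top)^+G^\top(I-AA^+)
$$

satisfies $\dot W^eA=Y$ and $B^\top\dot W^e=G^\top$. Take $\dot\xi_j=\alpha_j$. Then $(\dot a,\dot y,\dot s)=(a',\eta,0)$ solves the linearization of (1), whose solution is unique. So $\dot\theta\in U$, and it maps to the target. ∎

## Appendix C: Omitted Proofs

### C.1 The slope (Theorem 2)

**Upper bound.** Suppose that a network is not saturated. Then $\Pi_eD\Phi_j(\alpha,\eta)\notin\mathcal A$ for some $e,j,\alpha$ and $\eta\in\mathcal A$. Hence $\Pi_e\Phi(\xi_j+t\alpha,y_j+t\eta)\notin\mathcal A$ for some small $t$. Add a dead channel with parameter $\xi_j+t\alpha$ and input $y_j+t\eta\in\mathcal A$. This increases $\dim\mathcal A$.

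After at most $\nu$ such steps the network is saturated. The original Hessian is a submatrix of the new one, so Theorem 1 gives $\operatorname{rk}H\le\kappa(S)(m+\nu)+2\nu$.

**Lower bound.** Start with a network of any width and a channel $j$ with $\operatorname{rk}C_j=\kappa(S)$.

*Step 1: a small core reproduces the forward pass and $\pi$.* Add a perturbation $\tau_\ell$ to $s^\ell$ on every sample, and put

$$
\tilde a_i=(a_i,\partial_{\tau_1}a_i,\dots,\partial_{\tau_N}a_i)\big|_{\tau=0}\in V^{N+1}.
$$

By Carathéodory's theorem for cones, $\sum_i\gamma_i\tilde a_i$ is a nonnegative combination of linearly independent $\tilde a_i$. Extend these to a basis $(\tilde a_i)_{i\in I}$ of the span of all $\tilde a_i$. Then $|I|\le(N+1)\nu$, and

$$
\sum_i\gamma_i\tilde a_i=\sum_{i\in I}\gamma'_i\tilde a_i,\qquad\tilde a_k=\sum_{i\in I}X_{ki}\tilde a_i
$$

for some $\gamma'\ge0$ and some matrix $X$.

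The *core* has channels $I$, parameters $\xi_i$, pooling weights $\gamma'$ and matrices $(W^eX)_{I\times I}$. By induction on the stage, it reproduces $a_i,y_i$ for $i\in I$ and $s$, together with their first derivatives in $\tau$. It therefore has the same $\Phi$ and the same $\pi$.

*Step 2: weakly attached channels reproduce the backward pass.* Choose a set $J\ni j$ of at most $\nu+1$ original channels such that $b_k=\sum_{i\in J}X'_{ki}b_i$ for every original $k$. Put $\Gamma^e=X'^\top W^e$. For $k\in J$, equation (2) becomes

$$
g_k=\gamma_k\pi+\sum_e\sum_{i\in J}\Gamma^e_{ik}\Pi_eb_i,\qquad b_k=(D_y\Phi_k)^\top g_k. \tag{5}
$$

Add to the core a channel $(t,k)$ for each $t\in[N]$ and $k\in J$. Give it

- the parameter $\xi_k$ and the pooling weight $\varepsilon^t\gamma_k$;
- the incoming weight $(W^eX)_{ki}$ from each core channel $i$;
- for $t\ge2$, the outgoing weight $\varepsilon\Gamma^e_{ik}$ to each channel $(t-1,i)$.

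All other new weights vanish. At $\varepsilon=0$ the new channels are dead, and $(t,k)$ has input $y_k$. So as $\varepsilon\to0$, all forward signals and $\pi$ converge to their original values.

By (2) and induction on $t$, the limits $\bar g_{t,k}=\lim\varepsilon^{-t}g_{(t,k)}$ and $\bar b_{t,k}=\lim\varepsilon^{-t}b_{(t,k)}$ exist. They satisfy

$$
\bar g_{t,k}=\gamma_k\pi+\sum_e\sum_{i\in J}\Gamma^e_{ik}\Pi_e\bar b_{t-1,i},\qquad\bar b_{t,k}=(D_y\Phi_k)^\top\bar g_{t,k},\qquad\bar b_{0,k}=0.
$$

This is the fixed-point iteration for (5). Stage $\ell$ of $b_k$ depends only on later stages of $g_k$, and $b_k^N=0$. By induction, $\bar g_{t,k}=g_k$ on stages $\ell>N-t$, and $\bar b_{t,k}=b_k$ on stages $\ell\ge N-t$. Hence $\bar g_{N,k}=g_k$ and $\bar b_{N,k}=b_k$.

Restrict $\widehat C_{(N,j)}$ to $u$ supported on the core and $v$ supported on the channels $(N,i)$. The form (3) is jointly linear in $(g_j,\beta)$. So $\varepsilon^{-N}$ times this submatrix converges to the pullback of the original $C_j$ along a surjection onto $\mathbb R^q\times\mathcal A\times\mathcal B$.

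For a small fixed $\varepsilon>0$, we obtain a channel with curvature of rank $\kappa(S)$ in a network of width

$$
m_0\le(N+1)\nu+N(\nu+1)\le2(N+1)\nu.
$$

*Step 3: replicate the channel.* Work in this new network, and call the channel $j$ again. The bound is trivial for $m\le m_0$, so let $m>m_0$.

Add $m-m_0$ channels with no connections among themselves. Each has its own variables $(\xi,u,v)$. Its parameter is $\xi$, its incoming weights are $u$, its outgoing weights are $\varepsilon v$, and its pooling weight is $\varepsilon\gamma_j$, for a new small $\varepsilon$. Locally in $C^2$,

$$
\mathcal L=\mathcal L_0+\varepsilon\sum_{\text{new channels}}\Big\langle\gamma_j\pi+\sum_{e,i}v^e_i\Pi_eb_i,\ \Phi\Big(\xi,\sum_{e,i}u^e_i\Pi_ea_i\Big)\Big\rangle+O(\varepsilon^2),
$$

where $\mathcal L_0$ does not depend on the new variables. Evaluate at $\xi=\xi_j$, $u^e_i=W^e_{ji}$ and $v^e_i=W^e_{ij}$. The Hessian in the new variables is $\varepsilon\,I_{m-m_0}\otimes\widehat C_j+O(\varepsilon^2)$. For small $\varepsilon>0$, its rank is at least $\kappa(S)(m-m_0)$. ∎

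### C.2 The dichotomy

**Proof of Theorem 3.** We claim that for every integer $1\le k\le\min(n,\kappa_*)$,

$$
R(m,n)\ge k\big(m-2N(N+1)k\big). \tag{6}
$$

Choose data and a channel such that $\widehat C_j=\sum_x\widehat C_j^x$ has a nonzero $k\times k$ minor. The same minor of $\sum_xc_x\widehat C_j^x$ is a nonzero homogeneous polynomial $P(c)$ of degree $k$. Any one of its monomials involves at most $k$ samples. Set the other $c_x$ to zero; then $P$ remains nonzero.

The nonnegative integer points with $\sum c_x=n$ are the standard Lagrange interpolation nodes of degree $n$ on a simplex. Since $k\le n$, the polynomial $P$ is nonzero at one of them.

Use these $c_x$ as multiplicities. The resulting loss is also a loss on at most $k$ samples, with $\psi(x,\cdot)$ multiplied by $c_x$, and it has a channel curvature of rank at least $k$. Theorem 2, applied with $\nu\le Nk$, gives (6).

If $\kappa_*<\infty$, take $k=\kappa_*$; the lower bound is trivial when $\kappa_*=0$. The upper bound is that of Theorem 2.

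If $\kappa_*=\infty$, take $k=\min(n,\lfloor m/(4N(N+1))\rfloor)$, which gives $R(m,n)\ge km/2$. Conversely,

$$
R(m,n)\le\min\big(p,\ (q+2\nu)(m+\nu)+2\nu\big)=O\big(m\min(m,n)\big).\qquad∎
$$

**Proof of Corollary 4.** The second assertion follows from Theorem 3. For the first, suppose that $\nabla_{W^e}\mathcal L$ has rank $\rho$ in some network. Add dead copies of a channel to reach width $m'$, and perturb $\gamma$ to be positive. The gradient has entries $\langle b_i,\Pi_ea_j\rangle$, so its new rank $\rho'$ lies in $[\rho,\nu]$.

The gradient of an invariant function is equivariant (see Kunin et al., 2021, for its use in networks). It therefore maps the orbit of $\theta$ submersively onto the orbit of $\nabla\mathcal L(\theta)$. Taking the column or row space of the $W^e$-component maps the latter orbit onto the Grassmannian of $\rho'$-planes in $\mathbb R^{m'}$. Hence, for large $m'$,

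$$
\rho(m'-\nu)\le\rho'(m'-\rho')\le\operatorname{rk}H\le\kappa_*(m'+\nu)+2\nu.
$$

Letting $m'\to\infty$ gives $\rho\le\kappa_*$. Now apply (T2). ∎

### C.3 ReLU convolutional networks (Corollary 5)

Each filter tap between hidden layers is a matrix $W^e$. The first-layer filters and the output weights form $\xi_j$. Channel $j$ carries one unit of each hidden layer.

ReLU is locally linear. So $C_j$ is a direct sum over layers of bilinear forms, each pairing the incoming weights of a unit with its outgoing weights. A first-layer unit has $k_1$ incoming weights, and a last-layer unit has $Kd_L$ outgoing weights. For $L\le2$ this gives $\kappa_*\le2(k_1+Kd_L)$.

Let $L\ge3$. Take the inputs $(1,t,t^2,\dots)$ for $t\in[n]$, and $n+1$ channels. Every patch is a positive multiple of the first, so the activation pattern is the same at all positions. Use only the first tap of each higher filter. Let the first output be the sum of the last hidden activations at position 1, and let the other outputs vanish.

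Give first-layer unit $i$ the filter $(\tfrac12-i,1,0,\dots,0)$. It is active exactly when $t\ge i$, so the $n$ activation vectors at position 1 are linearly independent. Whenever a layer has this property, the next layer's preactivations at position 1 can be prescribed freely. Choose them nonzero and such that

- in each layer from the second on, unit $i\le n$ is active exactly on sample $i$;
- unit $n+1$ is active on all samples in layer 2, and on none in later layers.

Choose labels with nonzero residuals in the first output. At the layer-3 preactivations, the backward signal of sample $t$ is then nonzero only at unit $t$ and position 1.

The bilinear form of unit $n+1$ in layer 2 contains the block $\sum_tb(t)a(t)^\top$. Here $b(t)$ is that backward signal and $a(t)$ is the first-layer activation vector. Both families are linearly independent, so the block has rank $n$. As $n$ is arbitrary, $\kappa_*=\infty$. ∎

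### C.4 Transformers (Theorem 6)

Write $\mu_l=\min(m,r_l)$, and let $\kappa_{\mathrm T}$ be the coefficient of $m$ in (ii).

#### Upper bounds

Without MLP blocks, define

$$
Z_0=\operatorname{im}W_E,\qquad Z_l=Z_{l-1}+\sum_{\text{heads of layer }l}W_OW_VZ_{l-1}.
$$

Softmax and normalization only supply scalar coefficients. So every state after layer $l$ lies in $Z_l$, and $\dim Z_l\le\mu_l$.

The rows of the gradient of a matrix lie in the span of its inputs. In layer $l$, the rows of $\nabla W_Q,\nabla W_K,\nabla W_V$ therefore lie in $Z_{l-1}$, and those of $\nabla W_O$ lie in $W_VZ_{l-1}$.

For (i), stack the heads of each layer into four $m\times m$ matrices. Three of their gradients have rank at most $\mu_{l-1}$. The fourth has rank at most $\min(m,hr_{l-1})\le\mu_l$. Also $\operatorname{rk}\nabla W_U\le\mu_L$, and $W_E$ has $m\mu_0$ entries. By (T2),

$$
\operatorname{rk}H\le m\Big(\mu_0+\sum_{l=1}^L(6\mu_{l-1}+2\mu_l)+2\mu_L\Big)\le8m\sum_{l=0}^L\mu_l.
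$$

For (ii), note that each gradient in a single head of layer $l$ has rank at most $r_{l-1}$. Count spanning vectors in each space.

- In the stream, $d+h\sum_{l<L}r_l=r_L$ vectors span the columns of $\nabla W_E$ and of all $\nabla W_O$. Another $r_{L-1}+K$ vectors span the rows of all $\nabla W_Q,\nabla W_K,\nabla W_V$ and of $\nabla W_U$.
- In each head of layer $l$, $2r_{l-1}$ vectors of $\mathbb R^{m/h}$ span the columns of $\nabla W_Q$ and $\nabla W_K$. Another $2r_{l-1}$ span the columns of $\nabla W_V$ and the rows of $\nabla W_O$.

The whole gradient is a polynomial function of these vectors, which have $\kappa_{\mathrm T}m$ entries in total, and of $O(1)$ coefficients. By (T2), $\operatorname{rk}H\le\kappa_{\mathrm T}m+O(1)$.

Finally, let $\sigma$ be a polynomial of degree $k$. If $\hat z$ ranges in a subspace of dimension $r$, then $\sigma(W_1\hat z+c)$ ranges in one of dimension at most $\binom{r+k}k$. By induction over the layers, the inputs of every matrix span a space of dimension bounded independently of $m$. By (T2), $\operatorname{rk}H=O(m)$.

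#### Two lemmas

Let the *feature vector* $f_t$ list $x_t$, all head outputs at token $t$ before multiplication by $W_O$, and all MLP activations at token $t$. Call an input *two-valued* if it has the form $(x',\dots,x',x)$. On such an input the first $T-1$ tokens share a state $z'$. Write $z=z_T$ and $\delta=z'-z$, and regard all these quantities as functions of $(x',x)$.

**Lemma 7.** *Let $1\le w\le m$ and $w_l=\min(w,r_l)$. The model without normalization and without MLP blocks has weights that use only the first $w$ stream coordinates, keep the first one equal to the first entry of $x_t$, and satisfy the following on two-valued inputs.*

1. *After layer $l$, the first $w_l$ coordinates of $z$ are linearly independent, and so are those of $\delta$.*
2. *The entries of $x$, together with $\min(m/h,w_{l-1})$ output coordinates of each head of each layer $l$, are linearly independent entries of $f_T$.*

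*Proof.* Let $W_E$ copy the first $w_0$ entries of each token. In layer $l$, let each $W_V$ copy the first $\min(m/h,w_{l-1})$ stream coordinates. Let the matrices $W_O$ write $w_l-w_{l-1}$ of the resulting outputs into unused coordinates. This is possible because $w_l-w_{l-1}\le\min(m,hw_{l-1})$.

Let the score of a head be $\lambda$ times the product of the first coordinates of the two states. Write $\chi,\chi'$ for the first entries of $x,x'$. The last token puts weight $\omega$ on itself, and the other tokens put weight $\omega'$ on it, where

$$
\omega=\frac1{1+(T-1)e^{\lambda\chi(\chi'-\chi)}},\qquad
\omega'=\frac1{1+(T-1)e^{\lambda\chi'(\chi'-\chi)}}.
$$

In the causal case $\omega'=0$ instead. The head's output at the last token is $W_V(z'-\omega\delta)$. Its output at the other tokens exceeds this by $(\omega-\omega')W_V\delta$.

We choose $\lambda$ one head at a time. Let $\mathbb F$ be the field of functions generated over $\mathbb R$ by the entries of $x,x'$ and all earlier head outputs. It has finite transcendence degree.

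Take $\lambda_1,\lambda_2,\dots$ linearly independent over $\mathbb Q$. All the exponentials $e^{\lambda_i\chi(\chi'-\chi)}$ and $e^{\lambda_i\chi'(\chi'-\chi)}$ are algebraically independent. Indeed, their monomials are exponentials of distinct quadratic forms, which are linearly independent on a generic line through the origin. So the functions $\omega$ for these $\lambda_i$ are algebraically independent, and so are the functions $\omega-\omega'$. Hence some $\lambda_i$ makes both $\omega\notin\mathbb F$ and $\omega-\omega'\notin\mathbb F$.

Suppose that $\sum_kc_k(z'_k-\omega\delta_k)\in\mathbb F$, with real $c_k$ and $k$ ranging over the copied coordinates. Then $\sum_kc_k\delta_k=0$, since otherwise $\omega\in\mathbb F$. By induction on the layer, $c=0$. The same argument applies to $\sum_kc_k(\omega-\omega')\delta_k$. So the new outputs are independent of the earlier ones, and likewise their differences. Both claims follow. ∎

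**Lemma 8.** *Take weights of the model without normalization that use only $w$ stream coordinates and keep the first one equal to the first entry $\chi_t$ of $x_t$. Let $f_t$ be their features on given inputs. Then the normalized model has weights and labels for which*

$$
\operatorname{rk}H\ge(m-w)\dim\operatorname{span}\{\chi_tf_t\},
$$

*where the span is over all samples and tokens.*

*Proof.* Let $W_U$ read the first coordinate into the first output and be zero otherwise. Set all labels to zero. Multiply the matrices that write to the stream by $\varepsilon$, and those that read from it by $1/\varepsilon$. Let $\Xi$ collect the last $m-w$ rows of all writing matrices, and treat it as a variable near zero.

A state now has the form $(\varepsilon\zeta,\eta)$. Each reading matrix acts as its unscaled version does on

$$
\zeta\big/\sqrt{1+\varepsilon^2|\zeta|^2+|\eta|^2}.
$$

So the loss extends analytically to $\varepsilon=0$. At $\varepsilon=0$ and $\Xi=0$, the states $\zeta$ and the features are those of the unnormalized model. At $\varepsilon=0$, the final value of $\eta_t$ is $\Xi f_t+O(|\Xi|^2)$, and

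$$
\mathcal L=\frac12\sum\frac{\chi_t^2}{1+|\eta_t|^2}=\text{const}-\frac12\sum\chi_t^2|\Xi f_t|^2+O(|\Xi|^3).
$$

This quadratic form has the stated rank. The bound persists for small $\varepsilon>0$. ∎

#### Lower bounds in (i) and (iii)

By (T3), one choice of parameters and data suffices. Take $w=\lceil m/2\rceil$, so that $m-w\ge m/3$.

For (i), Lemma 7 supplies

$$
d+\sum_{l=1}^L\min(m,hw_{l-1})\ge\frac12\sum_{l=0}^L\mu_l
$$

independent entries of $f_T$. They remain independent after multiplication by $\chi_T$. There are at most $(L+1)m\le n$ of them, so $n$ inputs witness their independence. Lemma 8 gives the bound. Setting $W_2=0$ also gives the lower bound for polynomial $\sigma$.

Let $\sigma$ be non-polynomial. The functions $\chi\mapsto\sigma(\lambda\chi+c)$ span an infinite-dimensional space. Otherwise their span would contain every derivative $\chi^k\sigma^{(k)}(c)$ in $\lambda$ at $\lambda=0$. Set all $W_O$ and $W_2$ to zero, and let the $Lm$ MLP units compute independent functions of this form. Lemma 8 gives $\operatorname{rk}H\ge Lm^2/3$. Since $p=6Lm^2+Lm+m(d+K)\le9Lm^2$, this is at least $p/27$.

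#### Lower bound in (ii)

Put $m_0=hr_L$. We show that $\operatorname{rk}H\ge\kappa_{\mathrm T}(m-m_0)$ for $m\ge m_0$.

Pad a generic network of width $m_0$ with zeros. This adds $m-m_0$ stream coordinates. In each head it adds $(m-m_0)/h$ query–key coordinates and as many value coordinates.

For each new coordinate, group the weights that connect it to old coordinates, inputs and outputs. Keep all weights between two new coordinates at zero. Changing the sign of one group preserves the loss. So the Hessian in these groups is block diagonal at zero. It remains to show that

- each query–key block and each value block in layer $l$ has rank at least $2r_{l-1}$;
- each stream block has rank at least $r_L+r_{L-1}+K$.

By (T3), these ranks may be checked separately.

Apply Lemma 7 at width $m_0$ with $w=m_0$, followed by the rescaling in the proof of Lemma 8. This shows that for generic weights, on two-valued inputs:

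- $\hat z$ and $\Delta=\hat z'-\hat z$ after layer $l$ each span a space of dimension $r_l$;
- the output of each head of layer $l$ spans a space of dimension $r_{l-1}$;
- the concatenated head outputs of layer $l$ span a space of dimension $hr_{l-1}$.

*Head blocks.* The two blocks of a head are bilinear forms. Their matrices are $G=\partial\mathcal L/\partial(W_Q^\top W_K)$ and $G'=\partial\mathcal L/\partial(W_OW_V)$, so their ranks are $2\operatorname{rk}G$ and $2\operatorname{rk}G'$.

For a head in layer $l$, set $W_O=0$ in all later layers. Take $r_{l-1}$ generic two-valued inputs, each with residual 1 in the first output of its last token. Make all other residuals zero. Let $z^+$ be the final state of the last token, and let $o^\top$ be the first row of $W_U$. The backward signal at $z^+$ is

$$
b=\frac{o-\langle o,\hat z^+\rangle\hat z^+}{\sqrt{1+|z^+|^2}}.
$$

Let $\hat z,\hat z',\Delta$ refer to the input of layer $l$, and let $\omega$ be the last token's attention weight on itself. Differentiating gives

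$$
G=\sum_{\text{inputs}}\omega(1-\omega)\,\langle b,W_OW_V\Delta\rangle\,\hat z\Delta^\top,\qquad
G'=\sum_{\text{inputs}}b\,(\hat z'-\omega\Delta)^\top.
$$

The map $o\mapsto b$ is invertible, so the scalar coefficients in $G$ are generically nonzero. Each of $\hat z$, $\Delta$ and $\hat z'-\omega\Delta$ spans $r_{l-1}$ dimensions. Modulo $o$, the vector $b$ is generically a nonzero multiple of $\hat z^+$, so it spans at least $r_l-1\ge r_{l-1}$ dimensions.

Thus each sum consists of $r_{l-1}$ rank-one terms with independent left factors and independent right factors. Hence $\operatorname{rk}G=\operatorname{rk}G'=r_{l-1}$.

*Stream block.* Let $u_0$ be the weights that write to the new coordinate before layer $L$, and $u_1$ those that write to it in layer $L$. Let $v_0$ be its column in one $W_Q$ of layer $L$, and $v_1\in\mathbb R^K$ its column in $W_U$. Hold its other weights at zero. The second-order part of the loss is

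$$
P(u_0,u_1)+v_0^\top B_0u_0+v_1^\top(B_1u_1+B_2u_0), \tag{7}
$$

where the quadratic form $P$ comes from the normalizations.

The states entering layer $L$ are a fixed linear image of the earlier features. So $\nabla W_Q=W_KG^\top$ equals $B_0$ times a matrix. The rows of $G$ lie in $Z_{L-1}$, on which $W_K$ is generically injective. Hence $\operatorname{rk}B_0\ge r_{L-1}$ generically.

Let $f_t^L$ list the head outputs of layer $L$, let $z_t$ be the final state, and let $\epsilon_t\in\mathbb R^K$ be the residual. Summing over samples and tokens,

$$
P(0,u_1)=-\frac12\sum\frac{\langle\epsilon_t,F_t\rangle\,\langle u_1,f_t^L\rangle^2}{1+|z_t|^2},\qquad
B_1=\sum\frac{\epsilon_t(f_t^L)^\top}{\sqrt{1+|z_t|^2}}.
$$

For generic inputs, the $f_t^L$ span a space $\mathcal N$ of dimension $hr_{L-1}\ge K$. With zero labels we have $\epsilon_t=F_t\ne0$, so $P(0,\cdot)$ is negative definite on $\mathcal N$. For small generic labels this persists, $B_1$ has rank $K$ on $\mathcal N$, and $\operatorname{rk}B_0\ge r_{L-1}$.

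Restrict $u_1$ to $\mathcal N$. Restrict $u_0$ and $v_0$ to subspaces of dimension $r_{L-1}$ that $B_0$ pairs nondegenerately. Consider a kernel vector of the restricted form (7).

1. Differentiating in $v_0$ gives $u_0=0$.
2. Differentiating in $v_1$ gives $B_1u_1=0$.
3. Differentiating in $u_1$ and pairing with $u_1$ gives $P(0,u_1)=0$. So $u_1=0$, and then $v_1=0$.
4. Differentiating in $u_0$ gives $v_0=0$.

The restricted form is therefore nondegenerate, and its rank is $2r_{L-1}+hr_{L-1}+K=r_L+r_{L-1}+K$.

Summing over all new coordinates gives $\operatorname{rk}H\ge\kappa_{\mathrm T}(m-m_0)$ at the padded network. By (T3), the same holds generically. ∎
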